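# Small Action Groups Are Necessary and Sufficient for Efficient RL with Entangled States

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to handle a combinatorial action space is to split the sub-actions into independent groups. When the state variables are observed, this is more than learning requires, because a sparse interaction graph already gives polynomial sample complexity. We show that when the state is an unknown invertible mixture of these variables, grouping decides what can be learned. First, independent groups of bounded size can be learned from polynomially many episodes, with unknown groups and arbitrary dynamics inside each group. Second, for every interaction graph of bounded degree, the worst-case sample complexity is exponential in the size of the largest connected component. This holds at horizon two with a known latent MDP. Third, we give upper and lower bounds at coarser accuracies in terms of one quantity, the number of edges that must be cut to leave small groups. As a consequence, a family of bounded-degree graphs is polynomially learnable if and only if deleting an arbitrarily small number of edges per vertex leaves components of logarithmic size.

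**Keywords:** Reinforcement Learning, Factored Action Spaces, Entangled States, Sample Complexity

## 1. Introduction

In healthcare and multi-agent control, an action is a vector of many sub-actions. Each sub-action affects a few latent variables, and the learner sees only a mixture of these variables. The numbers of states and actions are both exponential in the number of sub-actions, so reinforcement learning (RL) must exploit the causal structure.

Ehrlichman et al. (2026) propose to merge interacting sub-actions into groups and to learn a policy that factors over the groups. They allow the observed state to be *entangled*, meaning that it is an arbitrary invertible function of the latent variables. Their analysis restricts the policy class but does not bound the number of samples. It also leaves open whether grouping is the right use of the structure. If each treatment interacts only with the next one in a list, then all treatments fall into a single group, although the interaction graph is a path. With observed state variables, such a problem is statistically easy.

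In this work, we determine which interaction graphs permit efficient learning under entanglement. Our main finding is that the loss caused by merging is unavoidable. A path of $D$ binary sub-actions can require $2^{D-1}$ episodes, while a union of small groups requires only polynomially many. The positive result needs new data to be collected during learning, and we show that this is also unavoidable.

Our contributions are: **(1)** We give a polynomial sample bound for the entangled model with unknown groups, without noise, reachability or faithfulness assumptions; **(2)** We prove, for every bounded-degree graph, a lower bound exponential in the size of its largest component; **(3)** We quantify the best trade-off between ignoring interactions and collecting samples, and characterize the learnable families of graphs.

## 2. Related Work

Tang et al. (2022) show that the Q-function of a factored policy is additive when the MDP is a hidden product. Ehrlichman et al. (2026) learn the groups of this product with conditional independence tests. Our Definition 1 is a finite-state version of their model. Unlike them, we do not try to recover the groups, and we allow interaction with the environment.

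Factored MDPs with observed variables have polynomial sample complexity (Kearns and Koller, 1999; Osband and Van Roy, 2014), even with unknown structure (Rosenberg and Mansour, 2021). With hidden variables, Block MDP algorithms (Du et al., 2019) pay for the number of joint latent states. Misra et al. (2021) avoid this cost when each observed coordinate is emitted by a single latent factor, which excludes entanglement. The closest work is by Amortila et al. (2024). They show that many tractable classes, including factored MDPs, contain hard instances once the state must be decoded. This does not say which graphs are hard. Their positive result depends on pushforward coverability, which can be exponential in the number of groups. Our lower bound applies to each bounded-degree graph separately and comes with a corresponding upper bound.

Several of our tools are borrowed. Xie et al. (2023) introduced the coverability argument that we use for exploration, and observed that it applies under exogenous noise. Our likelihood-based confidence sets follow Liu et al. (2022), and fixing a policy one step at a time follows Ross and Bagnell (2010). The lower bound adapts the parity constructions of Tseitin (1968) and Cai et al. (1992), the graph codes of Tanner (1981), and the idea of a local randomized encoding (Applebaum et al., 2006). It also uses the rounding scheme of Kleinberg and Tardos (2002).

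## 3. Preliminaries

**Problem setup.** An MDP has horizon $H$, finite observation sets $\mathcal X_1,\dots,\mathcal X_H$, and actions $a=(a^1,\dots,a^D)\in\mathbb Z_A^D$ with $A\ge2$. Given $(x_h,a_h)$, a scalar reward in $[0,R]$ and the next observation are drawn independently. Policies may be randomized and depend on the history. The *error* of a policy is the optimal expected total reward minus its own. The learner runs $N$ episodes with policies of its choice and then outputs a policy.

A *decoder* $\phi=(\phi_h)$ maps each $\mathcal X_h$ bijectively onto a product of finite sets. The latent state is $z_h=\phi_h(x_h)$. The learner receives a finite class $\Phi$ that contains the true decoder and is otherwise unrestricted.

**Causal structure of the MDP.** We use two descriptions of the latent dynamics. In both, the latent coordinates start independently and move independently given $(z_h,a_h)$.

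**Definition 1** *[Product MDP] The set $[D]$ is partitioned into groups of size at most $m$. Each group $G$ has one latent coordinate $z^G$ with at most $L$ values. The law of $z^G_{h+1}$ depends only on $(z_h^G,a_h^G)$. The mean reward is $\sum_G r_h^G(z^G,a^G)$, with terms in $[0,1]$ and $R=D$.*

**Definition 2** *[Graph MDP] Let $\Gamma=([D],E)$ have maximum degree at most $\Delta$, where $\Delta\ge2$. Each vertex $i$ has one latent coordinate $z^i$ with at most $S$ values. The law of $z^i_{h+1}$ depends only on the current states and sub-actions of $i$ and its neighbors. The mean reward is*
$$\sum_i r^i_h(z^i,a^i)+\sum_{\{i,j\}\in E}r_h^{ij}(z^i,a^i,z^j,a^j),$$
*with terms in $[0,1]$ and $R=D(\Delta+1)$. The MDP has* independent transitions *if the law of $z^i_{h+1}$ depends only on $(z_h^i,a_h^i)$.*

Let $\mathrm{cut}_k(\Gamma)$ be the least number of edges joining different groups, over all partitions of $[D]$ into groups of size at most $k$.

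Throughout, $\varepsilon,\delta\in(0,1]$, and $\tilde O$ hides logarithmic factors. We write $\Psi$ for a polynomial of absolute degree in $D$, $H$, $(SA)^\Delta$, $\log(2|\Phi|/\delta)$ and $1/\varepsilon$. Upper bounds hold with probability at least $1-\delta$.

## 4. Theory

We ask two questions: **(1)** Do independent groups make learning efficient despite entanglement? **(2)** Can any weaker property of the interaction graph do the same? The first answer is yes. The second is that only graphs close to a union of small groups can. All proofs are in Appendix A.

### 4.1. Independent groups give polynomial sample complexity

**Theorem 1** *Consider product MDPs whose groups belong to a known family $\mathcal G$ of subsets of $[D]$. Error $\varepsilon$ is achievable with*
$$N=\tilde O\!\left(|\mathcal G|\,LA^m\,\frac{D^4H^7}{\varepsilon^2}\Big(\log\frac{|\Phi|}{\delta}+DHL^2A^m\Big)\right).$$

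If the groups are known, then $|\mathcal G|\le D$, and the bound is polynomial in the number of groups and in the numbers of states and actions per group. If only $m$ is known, then $|\mathcal G|\le D^m$. Neither the groups nor the decoder need be identifiable.

One might hope to replace interaction by offline data that cover each group well. This is impossible.

**Proposition 1** *There are product MDPs with a common known latent MDP, singleton groups, $H=2$, $A=4$, $L=16$ and $|\Phi|=4^D$ for which the following holds. The uniform policy visits every state-action pair of every group with probability at least $1/64$. Yet any learner given $N\le e^{D/8}/2$ episodes of this policy has expected error at least $D/4$ on one of these MDPs.*

A good policy moves all groups at once. It therefore reaches observations whose decoding the offline data do not constrain.

### 4.2. The largest connected component sets the exponent

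**Theorem 2** *Let the largest component of $\Gamma$ have $m\ge2$ vertices.*

*(a) On graph MDPs over $\Gamma$, error $\varepsilon$ is achievable with $N=(SA)^m\Psi$. If only $m$ and $\Delta$ are known, $N=\min\{(DSA)^m,A^{mH}\}\,\Psi$ suffices.*

*(b) Let $A\ge2^{\Delta-1}$ and $S\ge2^\Delta A$. There are a latent graph MDP over $\Gamma$, with $H=2$ and independent transitions, and a class of $A^D$ decoders with the following property. Every learner with $N+1\le A^m/2$ has expected error at least $1/4$ for some decoder, even if it knows the latent MDP.*

For fixed $S,A,\Delta$ as in (b), the sample complexity is thus $2^{\Theta(m)}$ up to polynomial factors. The shape of the component is irrelevant. For a path, the lower bound needs only binary sub-actions and eight states per vertex.

The difficulty comes entirely from entanglement, since a learner that observed the latent state would need no data. In the construction, each vertex guesses one symbol of a password and sends random bits to its edges. A correct guess forces these bits to have even parity. The observation reveals only the sum of the two bits on each edge, together with independent noise. These sums are exactly uniform unless every vertex in the component guesses correctly.

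In these instances, all sub-actions are independent given $(x_h,x_{h+1})$ under the uniform policy. A test on transitions therefore reports singleton groups, and the interactions lie only in the rewards. Remark 1 shows that the lower bound also holds when they lie only in the transitions.

### 4.3. The price of cutting interactions

A learner can break a large component by ignoring some edges. The next result shows that this is essentially the best available strategy.

**Theorem 3** *Let $k\ge1$.*

*(a) Without knowledge of $\Gamma$, $N=A^{kH}\Psi$ episodes suffice for error*
$$16H^2(\Delta+1)^{2H}\,\mathrm{cut}_k(\Gamma)+\varepsilon .$$
*With independent transitions, the error is at most $32H^2\mathrm{cut}_k(\Gamma)+\varepsilon$, and $N=(SA)^k\Psi$ also suffices if $\Gamma$ is known.*

*(b) For every $\Delta$ and $\zeta\in(0,1]$ there is an $A_0$ such that the following holds for all $A\ge A_0$, $S\ge A^2$, $\Gamma$ and $k$. There are a latent graph MDP over $\Gamma$, with $H=2$ and independent transitions, and a class of $A^D$ decoders such that every learner with $1\le N\le A^{k/2}/D$ has expected error at least*
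$$\tfrac14\,\mathrm{cut}_k(\Gamma)-\zeta D$$
*for some decoder, even if it knows the latent MDP.*

At a fixed horizon and degree, the two parts match up to constant factors in the exponent and in the error, polynomial factors in $N$, and the slack $\zeta D$. They give an exact qualitative boundary.

Let $(\Gamma_D)$ be a family of graphs with $D$ vertices and degree at most $\Delta$. Call it *learnable* if, for all fixed $S,A,H$ and $\epsilon>0$, expected error $\epsilon D$ is achievable for large $D$ with $\mathrm{poly}(D,\log|\Phi|)$ episodes.

**Corollary 1** *The family $(\Gamma_D)$ is learnable if and only if, for every $\epsilon>0$, there is a $c>0$ such that $\mathrm{cut}_{\lceil c\log D\rceil}(\Gamma_D)\le\epsilon D$ for all large $D$.*

Paths and grids are learnable in this sense, although Theorem 2 shows that error below $1/4$ costs exponentially many episodes. Expanders have $\mathrm{cut}_{\lfloor D/2\rfloor}=\Omega(D)$. On them, even error $\epsilon D$ costs $2^{\Omega(D)}$ episodes for a small constant $\epsilon$.

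## 5. Approach

All upper bounds come from one algorithm. It experiments with one candidate group at a time while the other sub-actions are random, and it fixes the policy forward in time.

### 5.1. Gains of sets of sub-actions

A *$B$-continuation* from step $h$ chooses the sub-actions in $B\subseteq[D]$ by any rule. It draws all others uniformly and independently at steps $h,\dots,H$. If $B'\subseteq B$, every $B'$-continuation is a $B$-continuation.

In an MDP $M$, let $Q_h^{M,B}(x,a)$ be the best expected remaining reward of a $B$-continuation that starts at $x$ with $a^B$. Thus $Q^{M,[D]}$ is the optimal Q-function, and $Q^{M,\emptyset}$ does not depend on $a$. Define the *gain*
$$\gamma^M_h(x,a;B)=Q_h^{M,B}(x,a)-Q_h^{M,\emptyset}(x).$$

**Definition 3** *A partition $\mathcal P$ has* defect *$\eta$ in $M$ if there are $\eta_1,\dots,\eta_D\ge0$ with sum $\eta$ such that, for all $h,x,a,B$,*
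$$\Big|\gamma^M_h(x,a;B)-\sum_{G\in\mathcal P}\gamma^M_h(x,a;B\cap G)\Big|\le\sum_{i\in B}\eta_i .$$
*A set $B$ is* $C$-coverable *in $M$ if the following holds for all $h\le j$ and every policy for the steps before $h$. Some function $w$ with $\sum w\le C$ dominates the law of $(x_j,a_j)$ under all $B$-continuations from step $h$.*

Gains are defined without reference to a decoder. This lets us compare two models whose latent variables and partitions are unrelated.

### 5.2. Fixing the policy forward in time

Let $\mathcal M$ be a finite class of MDPs containing the true one, $M^*$. Each $M\in\mathcal M$ comes with a partition $\mathcal P_M$ into groups of size at most $m$, with defect $\eta_M$. We replace each reward $r$ by $R$ times a Bernoulli$(r/R)$ draw. A model and a policy then determine a law $P^{M,\pi}$ on a finite set of episodes.

**Algorithm 1: Forward learning from single-group experiments**

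**Input:** $\mathcal M,\alpha,\beta$. Initially, all models survive.

For $h=1,\dots,H$:

1. Look for survivors $M,M'$, a group $B\in\mathcal P_M$, and a policy $\pi$ with $\mathrm{TV}(P^{M,\pi},P^{M',\pi})>\alpha$. The policy must follow $\hat\pi_1,\dots,\hat\pi_{h-1}$ and then a $B$-continuation.
2. If they exist, run $\pi$ for one episode. Permanently remove every model whose log-likelihood on all episodes so far is more than $\beta$ below the maximum over $\mathcal M$. Return to 1.
3. Otherwise, take a survivor $\hat M$ of least defect and set $\hat\pi_h(x)\in\arg\max_aQ_h^{\hat M,[D]}(x,a)$.

**Output:** $\hat\pi$.

**Proposition 2** *Let $\beta=\log(2|\mathcal M|/\delta)$ and $\alpha=\varepsilon/(24DH^2R)$. With probability at least $1-\delta$, Algorithm 1 has error at most $8H\eta_{M^*}+\varepsilon$ and uses $\tilde O(\kappa D^2R^2H^7\beta/\varepsilon^2)$ episodes, where $\kappa=A^{mH}$. If every group of every model lies in $\mathcal G$ and is $C$-coverable in that model, the bound also holds with $\kappa=|\mathcal G|C$.*

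The model $\hat M$ may be wrong about the later observations that its optimal policy reaches. It still has nearly correct action values at step $h$, because single-group experiments determine them. We therefore use $\hat M$ for one step and then learn again.

## 6. Conclusion

Under entanglement, a bounded-degree interaction graph helps exactly to the extent that it can be cut into small groups. This gives a worst-case justification for methods that group sub-actions.

Our results concern sample complexity with finite latent spaces, and Algorithm 1 is not computationally efficient. The alphabets in Theorem 3(b) grow as $\zeta$ decreases. When the groups are unknown and the horizon is long, we do not know whether the factor $D^m$ is necessary.

## Appendix A. Detailed Theoretical Analyses

### A.1. Defects and coverability

**Lemma A1**

*(i) The partition of a product MDP has defect $0$.*

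*(ii) In a graph MDP, a partition crossed by $q$ edges has defect at most $2H(\Delta+1)^{2H}q$. With independent transitions, it has defect at most $4Hq$.*

*(iii) Each group of a product MDP is $LA^m$-coverable. In a graph MDP, $B$ is $(SA)^{|B|}$-coverable if it is a component or if transitions are independent.*

**Proof** (i) We claim that
$$Q_h^{M,B}(x,a)=\sum_G q_h^{G,B\cap G}(z^G,a^{B\cap G}),\tag{1}$$
where each summand depends on $B$ only through $B\cap G$. This follows by backward induction. The maximum over the next action splits because the summands involve disjoint sub-actions. The expectation of each resulting term involves only its own group. By (1), $\gamma(B)=\sum_G(q^{G,B\cap G}-q^{G,\emptyset})=\sum_G\gamma(B\cap G)$.

(ii) Index the reward terms by $(j,c)$, where $j$ is a step and $c$ is a vertex or an edge. Set $U_j=c$. For $l<j$, let $U_l$ be $U_{l+1}$ together with its neighbors. With independent transitions, take $U_l=c$ instead. Call $U_1$ the *range* of the term. Call the term *split* if its range is not contained in one group.

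Let $M^\circ$ be $M$ with the split terms deleted. For a group $G$, let $Y_l^G$ be the union of the sets $U_l$ over terms with $j\ge l$ and range inside $G$. The states in $Y^G_{l+1}$ are generated from the states and sub-actions in $Y_l^G\subseteq G$. Hence the induction in (i) applies to $M^\circ$, with $z^G$ replaced at step $l$ by the coordinates in $Y_l^G$. So $M^\circ$ has defect $0$.

Let $n_i$ count the split terms whose range contains $i$. A term whose range misses $B$ has the same expectation under all $B$-continuations from a given state. It therefore cancels in $\gamma(B)$. The other split terms add between $0$ and $\sum_{i\in B}n_i$ to each of $Q^B$ and $Q^\emptyset$. Thus
$$|\gamma^M(B)-\gamma^{M^\circ}(B)|\le\sum_{i\in B}n_i .$$
Applying this to $B$ and to every $B\cap G$ shows that $\eta_i=2n_i$ is valid. The defect is then twice the total size of the split ranges.

With independent transitions there are $Hq$ split terms, each with a range of size two. In general, put $b=(\Delta+1)^H$. A range is connected and has at most $b$ vertices. A split range contains a crossing edge. A fixed endpoint of that edge is within distance $H-1$ of at most $b$ vertices or edges $c$. So there are at most $Hbq$ split terms.

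(iii) In each case, the coordinates outside $B$ evolve on their own from step $h$, under uniform sub-actions. The law $\mu$ of $(z_j^{-B},a_j^{-B})$ is therefore the same for all $B$-continuations. Take $w(x,a)=\mu(z^{-B},a^{-B})$. Its sum is the number of pairs $(z^B,a^B)$. ∎

### A.2. Proof of Proposition 2

Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\mathrm{TV}\le\mathrm{Hel}$.

**Step 1. Survivors fit past experiments.** Let $\ell_t(M)$ be the log-likelihood ratio of $M$ to $M^*$ after $t$ episodes. Since $\sum\sqrt{PQ}\le\exp(-\mathrm{Hel}^2(P,Q)/2)$, both
$$e^{\ell_t(M)}\quad\text{and}\quad\exp\Big(\tfrac12\ell_t(M)+\tfrac12\sum_{s\le t}\mathrm{Hel}^2(P^{M,\pi_s},P^{M^*,\pi_s})\Big)$$
are nonnegative supermartingales starting at $1$. By Ville's inequality, each ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. With probability at least $1-\delta$, this happens for no $M$. We work on that event.

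The first bound shows that $M^*$ always survives. A survivor has $\ell_t(M)\ge-\beta$, so the second bound makes its Hellinger sum at most $3\beta$. Any two survivors therefore satisfy
$$\sum_{s\le t}\mathrm{Hel}^2(P^{M,\pi_s},P^{M',\pi_s})\le12\beta.\tag{2}$$

**Step 2. The number of episodes.** Fix a stage $h$ and a set $B$. Consider the first $T$ episodes of this stage that use $B$. Number them $1,\dots,T$, with policies $\pi_t$ and models $M_t,M_t'$. Put $\bar M=M_T$. This model survived at all these times, and $B\in\mathcal P_{\bar M}$. Suppose that $B$ is $C$-coverable in $\bar M$.

Fix a step $j\in\{0,\dots,H\}$, where step $0$ draws $x_1$ from a dummy state. Let $d_t$ be the law of $u=(x_j,a_j)$ under $(\bar M,\pi_t)$. There is a $w$ with $d_t\le w$ for all $t$ and $\sum w\le C$. For $j<h$ this holds because all $d_t$ coincide.

Let $e_t(u)$ be the total variation distance between the step-$j$ kernels of $M_t$ and $\bar M$, including the reward. For joint laws $P,Q$ of a pair $(u,v)$, the triangle inequality through $P_uQ_{v|u}$ gives
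$$\mathbb E_{u\sim P}\,\mathrm{Hel}^2(P_{v|u},Q_{v|u})\le4\,\mathrm{Hel}^2(P,Q).$$
Put $W_t=\sum_{s<t}d_s$. Data processing and (2) then give $\sum_uW_t(u)e_t(u)^2\le48\beta$.

For each $u$ with $w(u)>0$, the times with $W_t(u)<w(u)$ contribute at most $2w(u)$ to $\sum_td_t(u)$. At the other times, $d_t/W_t\le1$, and so $d_t/W_t\le2\log(W_{t+1}/W_t)$. Summing over those times gives $\sum_t d_t(u)^2/W_t(u)\le2w(u)\log T$. By Cauchy–Schwarz,
$$\sum_{t,u}d_t(u)e_t(u)\le2C+\sqrt{96\,C\beta T\log T}.$$
The same holds with $M'_t$ in place of $M_t$.

The distance between two episode laws is at most the sum over steps of the expected distances between their kernels. Each selected pair is more than $\alpha$ apart. The triangle inequality through $\bar M$ now yields
$$\alpha T\le2(H+1)\big(2C+\sqrt{96\,C\beta T\log T}\big).$$
Hence $T=\tilde O(CH^2\beta/\alpha^2)$. Summing over $B\in\mathcal G$ and over stages gives the bound with $\kappa=|\mathcal G|C$.

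For $\kappa=A^{mH}$, treat all episodes of a stage together and take $\bar M=M^*$. If $|B|\le m$, a $B$-continuation gives each episode at most $A^{mH}$ times its probability under the uniform continuation. The argument above then applies with $C=A^{mH}$.

**Step 3. Gains of groups are accurate.** Consider the end of stage $h$. Let $\mu$ and $\hat\mu$ be the laws of $x_h$ under $\hat\pi_1,\dots,\hat\pi_{h-1}$ in $M^*$ and $\hat M$. For $B\in\mathcal P_{M^*}\cup\mathcal P_{\hat M}$, let $\tau_B(x)$ be the largest total variation distance between the two models over $B$-continuations from $x$.

One history-dependent policy can use the maximizing continuation for every value of $x_h$. Both models survive, so their episode laws under this policy are within $\alpha$. In particular, $\mathrm{TV}(\mu,\hat\mu)\le\alpha$. Replacing $\hat\mu$ by $\mu$ gives $\mathbb E_\mu\tau_B\le2\alpha$.

Total rewards lie in $[0,HR]$. So, for every $B'\subseteq B$ and every $a$,
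$$|\gamma_h^{M^*}(x,a;B')-\gamma_h^{\hat M}(x,a;B')|\le2HR\,\tau_B(x).\tag{3}$$

**Step 4. The joint gain is accurate.** Fix $(x,a)$ and abbreviate the two gains by $\gamma^*$ and $\hat\gamma$. Let $G$ range over $\mathcal P_{M^*}$ and $\hat G$ over $\mathcal P_{\hat M}$. Compare consecutive entries of the list
$$\gamma^*([D]),\quad\sum_G\gamma^*(G),\quad\sum_G\hat\gamma(G),\quad\sum_{G,\hat G}\hat\gamma(G\cap\hat G),$$
$$\sum_{G,\hat G}\gamma^*(G\cap\hat G),\quad\sum_{\hat G}\gamma^*(\hat G),\quad\sum_{\hat G}\hat\gamma(\hat G),\quad\hat\gamma([D]).$$
Four comparisons stay within one model. Each costs at most $\eta_{M^*}$, by Definition 3 and because $\eta_{\hat M}\le\eta_{M^*}$. Each of the other three applies (3) to at most $D$ nonempty sets. Therefore
$$\max_a|\gamma^*([D])-\hat\gamma([D])|\le4\eta_{M^*}+\xi(x),\qquad\mathbb E_\mu\xi\le12DHR\alpha .$$

The joint gain differs from the optimal Q-function by a term that does not depend on $a$. Since $\hat\pi_h$ maximizes $\hat\gamma([D])$,
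$$\mathbb E_\mu\big[V_h^*(x)-Q_h^*(x,\hat\pi_h(x))\big]\le8\eta_{M^*}+24DHR\alpha .$$
Later stages do not change $\mu$. The left sides, summed over $h$, telescope to the error of $\hat\pi$. ∎

### A.3. Proofs of Theorems 1, 2(a) and 3(a)

It remains to build a finite class. Enumerate the decoder and, where unknown, the graph or the assignment of sub-actions to latent coordinates. Keep only choices that satisfy the theorem's hypotheses. Restrict all entries of the probability and reward tables to multiples of $1/J$.

The number $n$ of entries is $O(DHL^2A^m)$ for product MDPs and $O(DH\Delta S(SA)^{\Delta+1})$ for graph MDPs. In both cases, $\log|\mathcal M|\le\log|\Phi|+O(n\log(2DJ))$.

The true MDP has a rounded version in $\mathcal M$ with the same structure. Under every policy, their episode laws are within $n/J$ in total variation. Stop Algorithm 1 at the budget $N$ of Proposition 2. Its output laws in the two MDPs are then within $Nn/J$, and policy values differ by at most $HRn/J$. Since $N$ depends only polylogarithmically on $J$, a value of $J$ polynomial in $N,n,H,R,1/\varepsilon,1/\delta$ makes these losses at most $\delta$ and $\varepsilon$. We absorb them by rescaling $\delta$ and $\varepsilon$.

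Now apply Proposition 2 and Lemma A1.

- For Theorem 1, use each model's own groups. The defect is $0$ and $C=LA^m$.
- For Theorem 2(a), use its components. The defect is $0$ and $C=(SA)^m$. We have $|\mathcal G|\le D$ for a known graph and $|\mathcal G|\le D^m$ otherwise. The choice $\kappa=A^{mH}$ is always available.
- For Theorem 3(a), use a partition attaining $\mathrm{cut}_k$ of the model's graph, and take $\kappa=A^{kH}$. For a known graph with independent transitions, we may take $\kappa=D(SA)^k$. ∎

### A.4. A hard MDP from a code on the graph

Fix $t\ge1$ and let $Y=(\mathbb F_2^t)^E$. Let $W_i\subseteq Y$ consist of the vectors supported on the edges at $i$. For $\lambda\in Y$, write $\lambda_i$ for its restriction to those edges. Choose subspaces $C_i\subseteq W_i$ with $|C_i|\le A$.

A *check* is a nonzero $\lambda\in Y$ orthogonal to every $C_i$. Its *support* is $\{i:\lambda_i\ne0\}$. Let $p$ be the probability that a random vertex set contains the support of a check, when each vertex is included independently with probability $1/A$.

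For $y\in Y$ and $c\in\prod_iC_i$, let $\mathrm{sc}(y,c)$ count the edges on which $\sum_ic_i$ agrees with $y$. Put $v=\mathbb E\max_c\mathrm{sc}(y,c)$ for uniform $y$.

**Lemma A2** *There are a latent graph MDP with $H=2$, independent transitions and at most $2^{\Delta t}A$ states per vertex, and a class of $A^D$ decoders, such that every learner has expected error at least $(1-(N+1)p)(|E|-v)$ for some decoder.*

**Proof**

**Step 1. The latent MDP.** Each $z_1^i$ is uniform in $\mathbb Z_A$, and step 1 pays nothing. The next state is $z_2^i=(d_i,w_i)$, where $d_i=a_1^i-z_1^i$ and $w_i$ is uniform in $W_i$.

Fix linear projections $\Pi_i$ of $W_i$ onto $C_i$ and surjections $c_i:\mathbb Z_A\to C_i$. Define
$$b_i=\begin{cases}\Pi_iw_i,&d_i=0,\\ w_i,&d_i\ne0,\end{cases}\qquad y=\sum_ib_i .$$
The reward at step 2 is $\mathrm{sc}\big(y,(c_i(a_2^i))_i\big)$. The term for an edge depends only on its two endpoints. Playing $a_1=z_1$ and then choosing $c_i(a_2^i)=b_i$ earns the maximum reward $|E|$.

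**Step 2. The decoders.** For fixed $d$, the map $w\mapsto y$ is linear. Its image is $\sum_{i:d_i=0}C_i+\sum_{i:d_i\ne0}W_i$. It fails to be onto exactly when $\{i:d_i=0\}$ contains the support of a check.

Call $d$ *safe* if the map is onto. For safe $d$, extend it to a linear bijection $\Lambda_d:\prod_iW_i\to Y\times Y$ whose first component is $y$. This is possible because both spaces have dimension $2t|E|$. For other $d$, let $\Lambda_d$ be any bijection. For each $\theta\in\mathbb Z_A^D$, define the invertible observation maps
$$x_1=z_1-\theta,\qquad x_2=(d+\theta,\ \Lambda_dw).$$

**Step 3. Indistinguishability.** Call $g=a_1-x_1$ the *guess* of an episode, so that $d=g-\theta$. Define a null environment that does not involve $\theta$. In it, $x_1$ is uniform, $x_2=(g,y,y')$ with fresh uniform $y,y'\in Y$, and the reward is computed from $y$ as above. Whenever $g-\theta$ is safe, an episode has the same probability under $\theta$ as in the null environment.

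Treat the execution of the output policy as episode $N+1$, and draw $\theta$ uniformly. The shortfall of that episode's reward from $|E|$ is nonnegative. We may therefore bound its expectation from below using only transcripts in which $g-\theta$ is safe in every episode. These have the same probabilities as in the null environment.

For a fixed transcript, each guess is unsafe for a fraction $p$ of the values of $\theta$. So all guesses are safe for a fraction at least $1-(N+1)p$. In the null environment, the expected shortfall is at least $|E|-v$. The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

**Proof of Theorem 2(b)** Keep only the edges of a largest component, and give the other edges zero reward. Take $t=1$, and let $C_i$ be the even-weight vectors of $W_i$. Then $|C_i|\le2^{\Delta-1}\le A$.

A check is constant on the edges at each vertex. By connectivity, the only check is the all-ones vector, so $p=A^{-m}$. Every sum $\sum_ic_i$ has even weight, while $y$ has odd weight with probability $1/2$. Hence $|E|-v\ge1/2$. Lemma A2 gives error at least $1/4$. ∎

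**Remark 1** The interactions can be moved into the transitions. Assign each edge to one endpoint and pay nothing at step 2. Add a third step in which $z_3^i$ counts the agreeing edges assigned to $i$. Set $x_3=z_3$ and pay $\sum_iz_3^i/\Delta$. In safe episodes, $x_3$ is a fixed function of $(x_2,a_2)$. The proof is unchanged, and the error bound is divided by $\Delta$.

### A.5. Proof of Theorem 3(b)

We need subspaces for which all checks have large support and $|E|-v$ is comparable to $\mathrm{cut}_k(\Gamma)$. A linear program chooses their dimensions.

**Step 1. The dimensions.** Let $e(U)$ count the edges inside $U$. Let $\rho\in\mathbb R^D$ minimize $\sum_i\rho_i$ subject to
$$\sum_{i\in U}\rho_i\ge e(U)\quad\text{whenever }1\le|U|\le k.\tag{4}$$
Singletons force $\rho\ge0$. By linear programming duality, there are weights $\nu_U\ge0$ on these sets with $\sum_{U\ni i}\nu_U=1$ for each $i$ and
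$$\sum_i\rho_i=\sum_{e\in E}q_e,\qquad q_e=\sum_{U\supseteq e}\nu_U .$$

Draw sets independently with probability proportional to $\nu_U$. Assign each vertex to the first draw that contains it. This gives a partition into groups of size at most $k$. An edge is uncut if the first draw meeting it contains both endpoints, which has probability $q_e/(2-q_e)$. It is thus cut with probability at most $2(1-q_e)$. Consequently,
$$|E|-\sum_i\rho_i\ge\tfrac12\mathrm{cut}_k(\Gamma).\tag{5}$$

**Step 2. Random subspaces.** Set
$$s=\lceil\log_2(4\Delta^3/\zeta)\rceil,\qquad t=\lceil2(s+1+\Delta)/\zeta\rceil,\qquad A_0=\max\{2^{\Delta t},\Delta^4\}.$$
Let $C_i$ be the span of $l_i=\lceil t\rho_i\rceil+s$ uniform vectors of $W_i$, with all choices independent.

Fix $U$ with $|U|\le k$. A vector with support $U$ vanishes on every edge not inside $U$, so there are at most $2^{te(U)}$ such vectors. Each is a check with probability $2^{-\sum_{i\in U}l_i}$. By (4), $U$ is the support of a check with probability at most $2^{-s|U|}$.

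Call a vertex *bad* if it lies in a connected set of size at most $k$ that is the support of a check. At most $\Delta^{2(j-1)}$ connected sets of size $j$ contain a given vertex, as one sees by walking around a spanning tree. So a vertex is bad with probability at most
$$\sum_{j\ge1}(\Delta^22^{-s})^j\le\frac{\zeta}{2\Delta}.$$
Fix an outcome with at most $\zeta D/(2\Delta)$ bad vertices. Replace $C_i$ by $W_i$ at every bad vertex. All subspaces have size at most $2^{\Delta t}\le A$.

**Step 3. Checks have large support.** A check for the new subspaces is a check for the old ones, and its support contains no bad vertex. Take a connected component $U$ of the subgraph induced by this support. Keeping only the edges inside $U$ gives an old check with support $U$. Since no vertex of $U$ is bad, $|U|>k$.

Every support therefore contains a connected set of $k+1$ vertices. Hence
$$p\le D\Delta^{2k}A^{-(k+1)}\le DA^{-k/2-1}.$$
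For $1\le N\le A^{k/2}/D$, this gives $(N+1)p\le2/A\le1/2$.

**Step 4. Uniform vectors have low score.** First consider the old subspaces. For fixed $c$, the edges agree independently, each with probability $2^{-t}$. Thus $\mathbb E\,2^{t\,\mathrm{sc}(y,c)}\le2^{|E|}$. There are at most $2^{\sum_il_i}$ choices of $c$. By Jensen's inequality,
$$t\,\mathbb E\max_c\mathrm{sc}(y,c)\le\sum_il_i+|E|\le t\sum_i\rho_i+D(s+1+\Delta).$$
Enlarging the subspaces at bad vertices affects at most $\zeta D/2$ edges. So $v\le\sum_i\rho_i+\zeta D$, and (5) gives
$$|E|-v\ge\tfrac12\mathrm{cut}_k(\Gamma)-\zeta D .$$
Lemma A2 now proves the claim, with at most $2^{\Delta t}A\le A^2$ states per vertex. ∎

### A.6. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1** Suppose the cut condition holds, and fix $S,A,H,\epsilon$. Choose $c$ so that $k=\lceil c\log D\rceil$ makes the cut term in Theorem 3(a) at most $\epsilon D/2$. Take $\varepsilon=1$ and $\delta=1/(HR)$. The expected error is at most $\epsilon D/2+2$, and $A^{kH}$ is polynomial in $D$.

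Conversely, suppose the family is learnable, and fix $\epsilon\le1$. Take $\zeta=\epsilon/8$, $A=A_0$, $S=A^2$ and $H=2$. The classes in Theorem 3(b) have $\log|\Phi|=D\log A$. So error $\epsilon D/8$ is achievable on them with $N\le D^b$ for large $D$, where $b$ does not depend on $k$. Choose $c$ so that $k=\lceil c\log D\rceil$ satisfies $A^{k/2}\ge D^{b+1}$. Theorem 3(b) gives $\mathrm{cut}_k/4-\epsilon D/8\le\epsilon D/8$, that is, $\mathrm{cut}_k\le\epsilon D$. ∎

**Proof of Proposition 1** Start from a single state. Let $z_2^i=(a_1^i,b_i)$, with $b_i$ uniform in $\mathbb Z_4$. At step 2, pay $\sum_i\mathbf 1\{a_1^i=0,\ a_2^i=b_i\}$. The optimal value is $D$, and the coverage claim is immediate.

Call $a_1$ *rare* if it has at least $D/2$ zeros. For $\theta\in\mathbb Z_4^D$, let $x_2=(a_1,b+\theta)$ if $a_1$ is rare, and $x_2=(a_1,b)$ otherwise. Draw $\theta$ uniformly.

By Hoeffding's inequality, a uniform action is rare with probability at most $e^{-D/8}$. With probability at least $1/2$, the data contain no rare action, and $\theta$ is then uniform given the data. In that case, an action that is not rare earns less than $D/2$. After a rare action, $b$ is independent of everything the learner has seen, so the expected reward is at most $D/4$. The expected error is thus at least $\frac12\cdot\frac D2$ on average over $\theta$, and hence for some $\theta$. ∎
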